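# Gaussian–Poisson limit theory for the unweighted QMLE of augmented double autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Gaussian quasi-maximum likelihood estimator (GQMLE) of an augmented double autoregressive model with possibly null volatility coefficients. Existing theory needs either a finite sixth moment of the data or self-weights. We dispense with both, for stationary models of any order whose innovations have a regular positive density and whose active lags have no common divisor. The asymptotics depend on $\gamma=\kappa+r$, where $\kappa$ is the tail index of the data and $r$ is the number of positive volatility coefficients. For $\gamma>4$, the usual root-$n$ projected normal limit holds. For $\gamma<4$, the null volatility coefficients are estimated at rate $n^{2/\gamma}$ times an explicit power of $\log n$, and their limit is the minimizer of a Poisson series. The critical cases, the mean coefficients and the quasi-likelihood ratio test are also treated. No estimator has a better local rate.

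## 1. Introduction

Financial series often combine heavy tails with dynamics in both the conditional mean and the volatility. A convenient description is the augmented double autoregressive (ADAR) model of Jiang, Li and Zhu (2019; JLZ hereafter):
$$
y_t=u+\sum_{i=1}^p\phi_iy_{t-i}+\eta_t\Big(\omega+\sum_{i=1}^q\alpha_iy_{t-i}^2\Big)^{1/2}.\tag{1.1}
$$
Here $\omega>0$, $\alpha_i\ge0$, the $\eta_t$ are i.i.d. with mean zero and variance one, and $\eta_t$ is independent of $\mathcal F_{t-1}=\sigma(y_s:s<t)$. If $p=q$ and all $\alpha_i>0$, this is the DAR model of Ling (2004, 2007), whose GQMLE is asymptotically normal under a fractional moment.

A null $\alpha_i$ puts the parameter on the boundary, so that normal limits are replaced by their projections onto a cone (Andrews, 1999). It can also make the information infinite. For this reason, Francq and Zakoïan (2007, 2009) assume $Ey_t^6<\infty$ in the ARCH case. The main theorem of JLZ (their Theorem 2.1) avoids this moment by using the self-weights of Ling (2005), and gives a root-$n$ projected normal limit for the weighted estimator. JLZ leave the optimal weight as an open problem. Later work on the boundary problem, such as the bootstrap of Cavaliere et al. (2022), stays in the root-$n$ regime. To our knowledge, no nondegenerate limit law is available for the unweighted GQMLE of (1.1) when the information is infinite.

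Our contribution has three parts. First, we find exactly when the conclusion of JLZ's theorem holds without weights. If $r$ volatility coefficients are positive and at least one is null, it holds if and only if $r\ge4$ or $E|y_t|^{4-r}<\infty$. The reason is that a small volatility shortly after a large observation requires at least $r$ near-cancellations. We prove this with a sumset inequality.

Second, we obtain the exact rate of every coordinate, and the joint limit law, for every tail index. The limit has a projected normal part and an independent part which minimizes a nonconvex Poisson series. Poisson limits of this kind were found by Davis, Knight and Liu (1992) for M-estimators in linear autoregressions with infinite-variance errors. They differ from the stable limits of Hall and Yao (2003) and Mikosch and Straumann (2006), which are caused by $E\eta_t^4=\infty$ and come with rates slower than $\sqrt n$.

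Third, we show that these rates are locally optimal. In particular, the constant weight is rate-optimal, whereas every weight admitted by JLZ loses a power of $n$ in the Poisson coordinates.

These results need a density condition which JLZ do not impose. They also exclude homoscedastic series and series made of several independent interleaved subseries.

Section 2 gives the limit theory of the GQMLE, Section 3 treats the quasi-likelihood ratio (QLR) test, and Section 4 studies efficiency. Appendix A proves the theorems from the lemmas in Appendix B.

We write $\|\cdot\|$ for the Euclidean norm, $\langle x\rangle=1+\|x\|$, $\|x\|_J^2=x'Jx$, $I(\cdot)$ for an indicator and $\to_{\mathcal L}$ for convergence in distribution. The symbols $E_\eta,P_\eta$ refer to one innovation, with all other arguments fixed, and $C$ is a generic positive constant. Convergence of measures on $\mathbb R^k\setminus\{0\}$ means convergence of the integrals of all bounded continuous functions vanishing near $0$.

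## 2. Unweighted Gaussian quasi-maximum likelihood estimation

Let $\theta=(\phi',\alpha')'\in\mathbb R^d$, where $\phi=(u,\phi_1,\dots,\phi_p)'$ and $\alpha=(\omega,\alpha_1,\dots,\alpha_q)'$, and let $\theta_0$ be the true value. Put $m=\max(p,q)$, $\mathbf y_t=(1,y_t,\dots,y_{t-p+1})'$ and $\mathbf x_t=(1,y_t^2,\dots,y_{t-q+1}^2)'$. The GQMLE $\hat\theta_n$ minimizes over $\Theta$ the function
$$
F_n(\theta)=\frac1n\sum_{t=1}^n\ell_t(\theta),\qquad 
\ell_t(\theta)=\frac12\Big\{\log(\alpha'\mathbf x_{t-1})+\frac{(y_t-\phi'\mathbf y_{t-1})^2}{\alpha'\mathbf x_{t-1}}\Big\}.
$$
Define
$$
S=\{i\ge1:\alpha_{i0}>0\},\quad T=\{i\ge1:\phi_{i0}\ne0\},\quad r=|S|,\quad N=\{1,\dots,m\}\setminus S .
$$
We work under four assumptions.

**Assumption 2.1.** The process $\{y_t\}$ is a strictly stationary and ergodic solution of (1.1).

**Assumption 2.2.** $\Theta$ is a product of compact intervals, with $\omega\ge\underline\omega>0$ and $\alpha_j\in[0,\bar\alpha]$. Each coordinate of $\theta_0$ is interior to its interval, except for the null $\alpha_{j0}$.

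**Assumption 2.3.** $\eta_t$ has a positive, absolutely continuous density $f$ with $\int(1+x^2)f'(x)^2/f(x)\,dx<\infty$, and $f(x)\le C\langle x\rangle^{-5-\epsilon_0}$ for some $\epsilon_0\in(0,1]$.

**Assumption 2.4.** $r\ge1$ and $\gcd(S\cup T)=1$.

None of these is a moment condition on $y_t$. Assumption 2.3 implies $E\eta_t^4<\infty$. It covers the normal and Laplace laws, and the symmetric or skewed $t$ laws with more than four degrees of freedom. Some condition on the innovation law is needed for our rates: in an ARCH(1) model with $|\eta_t|$ bounded away from zero, the regressors defined below are bounded. Assumption 2.4 holds in all simulation designs and fitted ADAR models of JLZ. A common divisor would split $\{y_t\}$ into independent subseries.

Let
$$
\kappa=\sup\{s\ge0:E|y_t|^s<\infty\},\qquad\gamma=\kappa+r .
$$
Lemma B.4 shows that $\kappa>0$. We speak of the *DAR case* if $T\subset S=\{1,\dots,r\}$, that is, if the true model is a DAR($r$) model. For $j\in N$, set $k_j=j-r-1$ in the DAR case and $k_j=0$ otherwise.

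With $\sigma_t^2=\alpha_0'\mathbf x_{t-1}$, define the regressors
$$
X_t=(\mathbf y_{t-1}'/\sigma_t,\ \mathbf x_{t-1}'/\sigma_t^2)',\qquad U_t=(U_{tj})_{j\in N},\quad U_{tj}=y_{t-j}/\sigma_t .
$$
For $j\in N$, the entry of $X_t$ belonging to $\phi_j$ or $\alpha_j$ is $U_{tj}^e$, where $e=1$ for $\phi_j$ and $e=2$ for $\alpha_j$. Such a coordinate $i$ is given the rate
$$
d_{ni}=\begin{cases}
n^{1/2}&\text{if }\gamma>2e\quad(\text{regular}),\\
(n\log^{k_j+1}n)^{1/2}&\text{if }\gamma=2e\quad(\text{critical}),\\
(n\log^{k_j}n)^{e/\gamma}&\text{if }\gamma<2e\quad(\text{Poisson}).
\end{cases}\tag{2.1}
$$
All other entries of $X_t$ are bounded. Their coordinates are also called regular, with $d_{ni}=n^{1/2}$. Put $D_n=\mathrm{diag}(d_{ni})$ and $\xi_{nt}=D_n^{-1}X_t$. The subscript $P$ selects the Poisson coordinates, and $G$ selects the others. Let
$$
\Lambda=\Lambda_G\times\Lambda_P=\{h\in\mathbb R^d:h_{\alpha_j}\ge0\text{ whenever }\alpha_{j0}=0\}.
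$$

To describe the Gaussian part of the limit, let $\Gamma=\lim_n nE[\xi_{nt,G}\xi_{nt,G}'I(\|\xi_{nt}\|\le1)]$, which is computed in Lemma B.6. Set
$$
J=\begin{pmatrix}\Gamma_{\phi\phi}&0\\0&\frac12\Gamma_{\alpha\alpha}\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\Gamma_{\phi\phi}&\frac{E\eta_t^3}2\Gamma_{\phi\alpha}\\ \frac{E\eta_t^3}2\Gamma_{\alpha\phi}&\frac{E\eta_t^4-1}4\Gamma_{\alpha\alpha}\end{pmatrix},\qquad Z\sim\mathcal N(0,J^{-1}\Sigma J^{-1}).
$$

For the Poisson part, suppose that $\gamma\le4$ and $N\neq\emptyset$, and let $c_{nj}=(n\log^{k_j}n)^{1/\gamma}$. Lemma B.5 identifies the limit
$$
nP\{(U_{tj}/c_{nj})_{j\in N}\in\cdot\}\to\nu .\tag{2.2}
$$
For $\mathbf u\in\mathbb R^N$, let $\Psi(\mathbf u)\in\mathbb R^d$ have entry $u_j^e$ at each Poisson coordinate of lag $j$, and zero elsewhere. Let $(\mathbf u^{(i)},\eta_i^*)_{i\ge1}$ be a Poisson process with intensity $\nu(d\mathbf u)f(x)dx$, independent of $Z$ and listed by decreasing $\|\mathbf u^{(i)}\|$. Define
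$$
g(h;\xi,\eta)=\frac12\Big\{\log(1+b)+\frac{(\eta-a)^2}{1+b}-\eta^2\Big\},\qquad a=h_\phi'\xi_\phi,\quad b=h_\alpha'\xi_\alpha,\tag{2.3}
$$
$$
\Pi(h_P)=\lim_{\epsilon\downarrow0}\sum_{\|\mathbf u^{(i)}\|>\epsilon}g\big(h;\Psi(\mathbf u^{(i)}),\eta_i^*\big).\tag{2.4}
$$
This limit exists in probability, locally uniformly on $\Lambda_P$. If there are no Poisson coordinates, all terms involving $\Psi$ or $\Pi$ are omitted.

**Theorem 2.1.** *Under Assumptions 2.1–2.4, the following statements hold.*

(i) *$\hat\theta_n\to\theta_0$ almost surely (a.s.).*

(ii) *$\Pi$ has a.s. a unique minimizer $\lambda_P$ on $\Lambda_P$, and*
$$
D_n(\hat\theta_n-\theta_0)\to_{\mathcal L}(\lambda_G,\lambda_P),\qquad\lambda_G=\arg\min_{\lambda\in\Lambda_G}\|Z-\lambda\|_J .
$$

(iii) *$\lambda_G$ and $\lambda_P$ are independent, and their joint law has support $\Lambda$. In particular, every rate in (2.1) is exact.*

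When $\gamma>4$, we have $D_n=\sqrt nI_d$ and $\Gamma=EX_tX_t'$, so (ii) is the conclusion of JLZ's theorem with constant weight. When $\gamma\le4$ and some $\alpha_{j0}=0$, that conclusion fails, since $\sqrt n\hat\alpha_{jn}\to0$ in probability. By Lemma B.4, $\gamma>4$ is equivalent to
$$
r\ge4\quad\text{or}\quad E|y_t|^{4-r}<\infty .
$$
Thus a third moment always suffices. With five active volatility lags, as in JLZ's fitted Treasury bill model, neither a moment nor a weight is needed.

As an example of the Poisson regime, let $y_t=\eta_t(\omega_0+y_{t-1}^2)^{1/2}$ with normal innovations, and fit $q=3$. Then $\kappa=2$ and $\gamma=3$. The estimators of $\alpha_1,\alpha_2,\alpha_3$ have rates $n^{1/2}$, $n^{2/3}$ and $(n\log n)^{2/3}$.

Since $J$ is block diagonal, $\hat\phi_n$ is asymptotically normal whenever $\gamma\ge2$, and hence whenever $r\ge2$. If $r=1$ and $\kappa<1$, the mean coefficients with lags in $N$ join the Poisson part.

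## 3. Testing for null coefficients

Consider the hypothesis $H_0$ that a given set of coordinates of $\theta_0$, not including $\omega_0$, is zero. Let $\tilde\theta_n$ be the GQMLE restricted by $H_0$, and let $\Lambda^0_G\times\Lambda^0_P$ be the subset of $\Lambda$ on which these coordinates vanish. The QLR statistic is $Q_n=2n\{F_n(\tilde\theta_n)-F_n(\hat\theta_n)\}$.

**Theorem 3.1.** *Under Assumptions 2.1–2.4 and $H_0$,*
$$
Q_n\to_{\mathcal L}\min_{\lambda\in\Lambda_G^0}\|Z-\lambda\|_J^2-\min_{\lambda\in\Lambda_G}\|Z-\lambda\|_J^2+2\Big(\min_{\Lambda_P^0}\Pi-\min_{\Lambda_P}\Pi\Big).
$$

Suppose that one volatility coefficient is tested and that it is the only Poisson coordinate. With $E_1<E_2<\cdots$ the points of a unit-rate Poisson process on $(0,\infty)$, the limit is
$$
\max_{b\ge0}\sum_{i\ge1}\Big\{\eta_i^{*2}\frac{bE_i^{-2/\gamma}}{1+bE_i^{-2/\gamma}}-\log(1+bE_i^{-2/\gamma})\Big\}.
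$$
It depends only on $\gamma$ and $f$. This is the situation in JLZ's DGP 1 with normal innovations and $\alpha=0.6$, where they observe size distortion in unweighted tests. There $\kappa$ solves $E|0.5+\sqrt{0.6}\,\eta_t|^\kappa=1$ (Borkovec and Klüppelberg, 2001), so $2<\kappa<3$ and $3<\gamma<4$.

## 4. Efficiency analysis

For $h\in\Lambda$, put $\theta_n=\theta_0+D_n^{-1}h$. Let $\mathbb P_{n,h}$ be the law of the sample when $y_1,\dots,y_n$ follow (1.1) with parameter $\theta_n$, and the initial values keep their stationary law under $\theta_0$. For a weight $w_t$ satisfying JLZ's assumptions, let $Z^w$ be the normal vector whose projection is the limit in their Theorem 2.1.

**Theorem 4.1.** *Under Assumptions 2.1–2.4, the following statements hold for each $h\in\Lambda$.*

(i) *$\mathbb P_{n,h}$ is contiguous to $\mathbb P_{n,0}$, and $D_n(\hat\theta_n-\theta_n)=O_p(1)$ under $\mathbb P_{n,h}$.*

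(ii) *If $h_i\ne0$, no estimator of the $i$th coordinate has error $o_p(d_{ni}^{-1})$ under both $\mathbb P_{n,0}$ and $\mathbb P_{n,h}$.*

(iii) *If $R$ is the set of regular coordinates of $\phi$, or that of $\alpha$, then $\mathrm{var}(Z^w_R)-\mathrm{var}(Z_R)$ is positive semidefinite.*

The self-weighted estimator has exact rate $\sqrt n$ in every coordinate. The unweighted estimator is therefore strictly faster in the critical and Poisson coordinates. In the regular coordinates of each block, its normal vector has no larger variance.

## Appendix A. Proofs of theorems

Write $\zeta_{nt}=1\wedge\|\xi_{nt}\|^2$ and
$$
\mathbb F_n(h)=n\{F_n(\theta_0+D_n^{-1}h)-F_n(\theta_0)\}=\sum_{t=1}^ng(h;\xi_{nt},\eta_t).
$$
Let $\mathcal B=\Lambda\cap[-K,K]^d$ for a fixed $K>0$. Entries of $h_\alpha$ can be negative only where the regressor is bounded. Hence $b\ge-1/2$ in (2.3) when $h\in\mathcal B$, $\xi=\xi_{nt}$ and $n$ is large. In that range,
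$$
g\ge-(1+\eta^2),\qquad E_\eta g=\frac12\Big\{\log(1+b)-\frac b{1+b}+\frac{a^2}{1+b}\Big\}\ge0 .\tag{A.1}
$$
For $\|\xi\|\le M$, Taylor's formula gives
$$
g=-a\eta-\tfrac12b(\eta^2-1)+\tfrac12a^2+ab\eta+\tfrac12b^2(\eta^2-\tfrac12)+O(\langle\eta\rangle^2\|\xi\|^3).\tag{A.2}
$$
On the same set, every $h$-derivative $\partial^\beta g$ with $0\le|\beta|\le d+1$ satisfies
$$
|E_\eta\partial^\beta g|+E_\eta(\partial^\beta g)^2\le C\|\xi\|^2 .\tag{A.3}
$$
We shall also use Sobolev's inequality $\sup_{\mathcal B}|\psi|^2\le C\sum_{|\beta|\le d}\int_{\mathcal B}|\partial^\beta\psi|^2$.

### Proof of Theorem 2.1

(i) The difference $\ell_t(\theta)-\ell_t(\theta_0)$ is at least $(\log\underline\omega-\log\sigma_t^2-\eta_t^2)/2$, which is integrable because $\kappa>0$. The lagged observations have a joint density. By the formula for $E_\eta g$, valid for all $b>-1$, the difference has mean in $(0,\infty]$ when $\theta\ne\theta_0$.

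By monotone convergence, each such $\theta$ has a neighbourhood over which the infimum of the difference has positive mean. The ergodic theorem and compactness show that, a.s. for large $n$, $F_n>F_n(\theta_0)$ outside any given neighbourhood of $\theta_0$.

(ii) *Step 1: tightness.* We use a peeling argument. Take $\mathcal B=\Lambda\cap[-5,5]^d$ and $M\ge1$. For large $k$, (A.1) gives
$$
\sum_{t=1}^ng(h;\xi_{kt},\eta_t)\ge\sum_{t=1}^ng(h;\xi_{kt},\eta_t)I(\|\xi_{kt}\|\le M)-\sum_{t=1}^n(1+\eta_t^2)I(\|\xi_{kt}\|>M).
$$
We have $E_\eta g\ge(a^2+b^2)/C$ on $\|\xi\|\le1$. By Lemma B.6(ii), the first sum on the right has mean at least $2c_0n/k$ when $\|h\|_\infty\ge1$, with $c_0>0$ independent of $M$. By Lemma B.6(i), we can choose $M$ and then $k_0$ so that the second sum has mean at most $c_0n/k$ for $k\ge k_0$.

Lemma B.7(i), (A.3) and Sobolev's inequality bound the expected squared supremum of each centred sum by $Cn/k$. Chebyshev's inequality therefore gives, for $k\ge k_0$,
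$$
P\big\{F_n(\theta)\le F_n(\theta_0)\text{ for some }\theta\in\Theta\text{ with }1\le\|D_k(\theta-\theta_0)\|_\infty\le5\big\}\le Ck/n .\tag{A.4}
$$
Since $\gamma>1$, we may take $k_0$ to be a power of two such that $d_{2k,i}\le5d_{ki}$ for $k\ge k_0$. Let $k_1$ be the power of two in $(\epsilon n/2,\epsilon n]$. The shells in (A.4), for powers of two $k\in[k_0,k_1]$, cover the set
$$
\{\theta:\|D_{k_0}(\theta-\theta_0)\|_\infty<1\le\|D_{k_1}(\theta-\theta_0)\|_\infty\}.
$$
Their probabilities sum to at most $C\epsilon$, and $D_nD_{k_1}^{-1}$ is bounded for fixed $\epsilon$. Together with the proof of (i), this yields
$$
\lim_{K\to\infty}\limsup_nP\big\{F_n(\theta)\le F_n(\theta_0)\text{ for some }\theta\in\Theta\text{ with }\|D_n(\theta-\theta_0)\|\ge K\big\}=0 .\tag{A.5}
$$

*Step 2: convergence of the criterion.* Since $\int(1\wedge\|\Psi\|^2)d\nu<\infty$, the mean and variance formulas for Poisson sums, (A.3) and Sobolev's inequality show that (2.4) converges locally uniformly in probability. Thus $\Pi$ is continuous. Put
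$$
\mathbb F(h)=\tfrac12h_G'Jh_G-h_G'JZ+\Pi(h_P).
$$
Let $\psi=\sum_l\tau_lg(h^l;\cdot,\cdot)$ be a finite linear combination. By (A.2), (A.3) and $E\eta_t^4<\infty$, it satisfies the conditions of Lemma B.7(ii), with
$$
E_\eta\exp(\mathrm i\psi)-1=\mathrm iE_\eta\psi-\tfrac12E_\eta\psi^2+o(\|\xi\|^2).
$$
In (A.2), the quadratic term has mean $a^2/2+b^2/4$, which produces $J$. The covariance of the linear term produces $\Sigma$. The limit in Lemma B.7(ii) is therefore $E\exp\{\mathrm i\sum_l\tau_l\mathbb F(h^l)\}$.

For large $M$, the event $\max_{t\le n}\|\xi_{nt}\|\le M$ has probability close to one for all large $n$. On it, $\mathbb F_n$ equals its truncated version. By (A.3), Lemma B.7(i) and Sobolev's inequality, the gradient of that version is $O_p(1)$ uniformly on any $\mathcal B$. Hence $\mathbb F_n\to_{\mathcal L}\mathbb F$ in the uniform norm on compact subsets of $\Lambda$.

By (A.5) and the portmanteau theorem, $P\{\inf_{\|h\|\ge K}\mathbb F(h)<0\}\to0$ as $K\to\infty$. Since $\mathbb F(0)=0$, both $\mathbb F$ and $\Pi$ attain their minima a.s.

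*Step 3: uniqueness.* Following an idea of Cox (2020), we differentiate with respect to the noise. Fix $i$, condition on everything except $\eta_i^*$, and regard $\inf\Pi$ as a function of $x=\eta_i^*$. Since $b\ge0$ in (2.4), $g$ is concave in $x$. The infimum is thus concave and finite, and so it is a.s. differentiable at $\eta_i^*$.

At any minimizer $h$, the smooth function $x\mapsto\Pi(h)$ touches this infimum from above, and so has the same derivative. Consequently, for any two minimizers $h,\tilde h$, the polynomial
$$
(x-a(\mathbf u))(1+\tilde b(\mathbf u))-(x-\tilde a(\mathbf u))(1+b(\mathbf u))\tag{A.6}
$$
vanishes at every $(\mathbf u^{(i)},\eta_i^*)$. Here $a,b,\tilde a,\tilde b$ are as in (2.3), with $\xi=\Psi(\mathbf u)$.

By Lemma B.5, $\nu$ is infinite and absolutely continuous, either on $\mathbb R^N$ or on each coordinate axis. Sufficiently many independent points with densities a.s. lie in the zero set of no nonzero polynomial of degree at most three. Hence (A.6) vanishes identically on $\mathbb R^N\times\mathbb R$, or on each axis times $\mathbb R$. The coefficient of $x$ gives $b=\tilde b$, and then $a=\tilde a$. Thus $h=\tilde h$.

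The processes $\mathbb F_n$ converge on compact sets, their minimizers are tight, and their continuous limit has the unique minimizer $(\lambda_G,\lambda_P)$. These are the conditions of the argmin theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2), which proves (ii).

(iii) Independence holds by construction. The vector $(\eta_t,\eta_t^2)$ has a nonsingular covariance matrix, so $\Sigma\ge J/C$. Hence $Z$ is nondegenerate and $\lambda_G$ has support $\Lambda_G$.

Fix $h^*\in\Lambda_P$ and $\epsilon>0$. By Lemma B.6(ii), there are finitely many $\mathbf u^l\in\operatorname{supp}\nu$ such that $h_P\mapsto(a(\mathbf u^l),b(\mathbf u^l))_l$ is injective. Give each $\mathbf u^l$ the two marks $a^*(\mathbf u^l)\pm\{1+b^*(\mathbf u^l)\}^{1/2}$. Up to a constant, the sum of $g$ over these marked points is
$$
\sum_l\Big[\log(1+b)+\frac{(a-a^*)^2+1+b^*}{1+b}\Big](\mathbf u^l).
$$
It is uniquely minimized at $h^*$. It also tends to infinity with $\|h_P\|$, uniformly under small perturbations of the marked points. So there is $c_1>0$ such that, under all such perturbations, its values on $\|h_P-h^*\|\ge\epsilon$ exceed its value at $h^*$ by at least $c_1$.

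Add $n_1$ independently perturbed copies of this configuration to the Poisson process, drawing each new point from the intensity restricted to a small neighbourhood. On the event $n_1c_1>\Pi(h^*)-\min\Pi$, the new minimizer is within $\epsilon$ of $h^*$. This event has positive probability for large $n_1$. By Mecke's formula, the law of the enlarged process is absolutely continuous with respect to the original law. Hence $P(\|\lambda_P-h^*\|<\epsilon)>0$. ∎

### Proof of Theorem 3.1

Under $H_0$, both estimators have criterion value at most $F_n(\theta_0)$. By (A.5), both minimizations can be restricted to a compact set of $h$, with probability arbitrarily close to one. The same is true for $\mathbb F$. Step 2 above and the continuous mapping theorem give the result. ∎

### Proof of Theorem 4.1

(i) The likelihood ratio is $\prod_tl(\xi_{nt},\eta_t)$, where
$$
l(\xi,\eta)=\frac{f\{(\eta-a)/\sqrt{1+b}\}}{\sqrt{1+b}\,f(\eta)} .
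$$
Put $W=\sqrt l-1$, so that $E_\eta W=-E_\eta W^2/2$. Assumption 2.3 makes the location–scale family differentiable in quadratic mean. Therefore
$$
4E_\eta W^2=\mathcal I(\xi)+o(\|\xi\|^2),\qquad E_\eta W^2I(|W|>\epsilon)=o(\|\xi\|^2),
$$
where $\mathcal I$ is a nonnegative quadratic form.

For $\psi=\tau\log l$, we have $|\psi I(|\psi|\le1)-2\tau W|+(1\wedge\psi^2)\le CW^2$. Expanding $(1+W)^{2\mathrm i\tau}$ gives
$$
E_\eta\exp(\mathrm i\psi)-1=-\tfrac12(\mathrm i\tau+\tau^2)\mathcal I(\xi)+o(\|\xi\|^2).
$$
Moreover, $\sum_i(1\wedge\|\Psi(\mathbf u^{(i)})\|^2)<\infty$ a.s. Given the $\mathbf u^{(i)}$, the squared Hellinger distances of the factors in $\prod_il(\Psi(\mathbf u^{(i)}),\eta_i^*)$ are thus summable. By Kakutani's theorem, this product converges to a positive limit with mean one.

Lemma B.7(ii) now shows that the likelihood ratio converges in law to this product times an independent factor $\exp\{\mathcal N(-s^2/2,s^2)\}$, for some $s\ge0$. The limit has mean one, which gives contiguity by Le Cam's first lemma. Contiguity preserves the tightness in Theorem 2.1.

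(ii) Suppose the error is $o_p(d_{ni}^{-1})$ under $\mathbb P_{n,0}$. By (i), $d_{ni}$ times the error under $\mathbb P_{n,h}$ tends in probability to $-h_i\neq0$.

(iii) Let $X$ be the relevant block of $X_t$, and let $c=1$ for $\phi$ and $c=E\eta_t^4-1$ for $\alpha$. By Lemma B.6, $\mathrm{var}(Z_R)=c(EX_RX_R')^{-1}$. JLZ's covariance formula gives $\mathrm{var}(Z_R^w)=cEVV'$, where $V$ is the $R$-subvector of $(Ew_tXX')^{-1}w_tX$. Since $EVX_R'$ is the identity, the matrix Cauchy–Schwarz inequality gives $EVV'\ge(EX_RX_R')^{-1}$. ∎

## Appendix B. Lemmas

Assumptions 2.1–2.4 are in force. Let $m_0=\max(S\cup T)$, so that $Y_t=(y_t,\dots,y_{t-m_0+1})'$ is a Markov chain. Fix
$$
\varsigma=4+\epsilon_0/3,\qquad\delta=\epsilon_0/(3m),\qquad L=(3m_0+4)m_0\lceil(r+1)/\delta\rceil,\qquad t_0=L+m+1 .
$$

The first lemma counts the cancellations needed to make the volatility small at a finite set $A$ of positive times. Put $B=A-S$. For $s\in A\cap B$, let $T_s=\{i\in T:s-i\notin B\}$, and put
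$$
B'=\{s-\min T_s:s\in A\cap B,\ T_s\ne\emptyset\}.
$$
This set is disjoint from $B$. Call a positive integer *charged* if it lies in $(B\cup B')\setminus A$. Let $\mathrm{cost}(A)$ be the number of charged points in $B$, plus $\delta$ times the number in $B'$.

**Lemma B.1.** *Suppose that $B$ does not contain $m_0$ consecutive integers of $[1,L]$. If $A$ has an element larger than $L$, then $\mathrm{cost}(A)\ge r$. If it has two such elements and we are not in the DAR case, then $\mathrm{cost}(A)\ge r+\delta$.*

*Proof.* Divide $[1,L]$ into $\lceil(r+1)/\delta\rceil$ equal blocks. If each contains a charged point, the cost is at least $r+1$. Otherwise take a block with no charged point. Divide it into $m_0+1$ intervals of length $3m_0$, followed by an interval $I^*$ of length $m_0$. We claim that $A\cap I^*=\emptyset$.

Suppose not, and fix $i_0\in S$. Within the block, $s+i_0\in A$ implies $s\in A$. Thus membership of $A$ changes at most once along each residue class modulo $i_0$. On one of the $m_0+1$ intervals, $A$ is therefore the union of a set $\mathcal C$ of residue classes. This set is nonempty because $A$ meets $I^*$.

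Let $I_1,I_2,I_3$ be the thirds of this interval. Since it has no charged point, $\mathcal C-i\subset\mathcal C$, and hence $\mathcal C-i=\mathcal C$, for $i\in S$. It follows that $B$ and $A$ agree on $I_1\cup I_2$. For $s\in A\cap I_2$ we must then have $T_s=\emptyset$, since otherwise $s-\min T_s$ would be charged. So $\mathcal C$ is also invariant under $T$. By Assumption 2.4 it contains every class. This gives $I_1\subset B$, a contradiction.

Let $A^*$ be the part of $A$ to the right of $I^*$. Every point of $(A^*-S)\setminus A^*$ is charged. Finite nonempty sets of integers satisfy $|A_1+A_2|\ge|A_1|+|A_2|-1$. If both have at least two elements, equality forces them to be arithmetic progressions with the same difference (Tao and Vu, 2006, Section 5.1). Applied to $A^*$ and $-(S\cup\{0\})$, this gives $|(A^*-S)\setminus A^*|\ge r$.

Suppose that equality holds and $|A^*|\ge2$. Then $S=\{i_1,2i_1,\dots,ri_1\}$, and $A^*$ is a progression with difference $i_1$. Outside the DAR case, Assumption 2.4 implies $T\not\subset S$. The point $s=\min A^*$ lies in $A\cap B$ and has $T_s=T\setminus S$. Hence $s-\min T_s$ is a further charged point. ∎

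Fix $L'\ge t_0$. For $t_0\le t\le L'$, define
$$
H=\prod_{s=1}^{L'}\langle\eta_s\rangle,\qquad\rho=\min_{0\le s\le L}\langle Y_s\rangle,\qquad\sigma_t^*=\min\{\sigma_s:L<s\le L',\ s\ne t\}.
$$
Since $\langle Y_s\rangle\le C\langle\eta_s\rangle\langle Y_{s-1}\rangle$, we have
$$
\|U_t\|\le CH\rho/\sigma_t,\qquad\rho/\sigma_t\le C\langle Y_0\rangle .\tag{B.1}
$$

**Lemma B.2.** *The following bounds hold uniformly over all starting values $Y_0$.*

(i) *For $0<\vartheta<1$ and $x>0$, $E[H^\varsigma I(\rho\ge x\sigma_t)\mid Y_0]\le C_\vartheta x^{-\vartheta r}$.*

(ii) *Outside the DAR case, (i) also holds with $\vartheta=1$, and for $1\le z\le x$,*
$$
E[H^\varsigma I(\rho\ge x\sigma_t,\ \rho\ge z\sigma_t^*)\mid Y_0]\le Cx^{-r}z^{-\delta/2}.
$$

*Proof.* We may assume $x\ge1$. Let $\Delta_s$ be the distance from $y_s$ to the finite, $\mathcal F_{s-1}$-measurable set
$$
\{0\}\cup\Big\{-\phi_{i0}^{-1}\sum_{j\in T'}\phi_{j0}y_{s+i-j}:\ i\in T,\ T'\subset T\cap(i,\infty)\Big\}.
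$$
Put $R_s=1\vee(\sigma_s/\Delta_s)$. The function $\langle\cdot\rangle^{\varsigma+\delta m}f$ is bounded and integrable, so
$$
E[\langle\eta_s\rangle^{\varsigma+\delta m}I(R_s\ge v)\mid\mathcal F_{s-1}]\le C/v,\qquad v>0 .\tag{B.2}
$$

For a level $v\ge\sqrt{\omega_0}$, let $A_v=\{1\le s\le L':\sigma_s\le v\}$, with associated sets $B_v,B_v'$. If $s\in B_v$, then $\Delta_s\le|y_s|\le Cv$. If $s\in A_v\cap B_v$, then (1.1) gives $|\sum_{i\in T_s}\phi_{i0}y_{s-i}|\le C\langle\eta_s\rangle v$. Hence $s\in B'_v$ implies $\Delta_s\le CK_sv$, where $K_s=\prod_{s<s'\le(s+m)\wedge L'}\langle\eta_{s'}\rangle$.

A point $s$ is thus charged with weight one only for $\Delta_s/C\le v<\sigma_s$. It is charged with weight $\delta$ only for $\Delta_s/(CK_s)\le v<\sigma_s$. Summing over $s$ gives
$$
\int\mathrm{cost}(A_v)\frac{dv}v\le\log\Big(CH^{\delta m}\prod_{s=1}^{L'}R_s\Big).\tag{B.3}
$$
For $v\le\rho/C_0$ with $C_0$ large, $B_v$ satisfies the hypothesis of Lemma B.1, by the definition of $\rho$. On $\{\rho\ge x\sigma_t\}$, integration over $[\rho/x,\rho/C_0]$ therefore yields $x^r\le CH^{\delta m}\prod_sR_s$. Raise this to the power $\vartheta$, multiply by $H^\varsigma$, and apply (B.2) successively. This proves (i).

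For (ii), put $V=x\wedge(1\vee\rho/\sigma_t^*)$ and work on the same event. Levels in $[\rho/V,\rho/C_0]$ cost at least $r+\delta$. Hence (B.3) gives
$$
x^rV^\delta\le CH^{\delta m}\prod_sR_s .
$$
For $s\in t-S$ we also have $R_s\ge x/(CV)$. This is trivial if $V=x$. Otherwise it follows from $\sigma_s\ge\rho/V$ and $|y_s|\le C\rho/x$.

Consequently, if $z\le V<2z$ and $x_1=x/(2Cz)$, then
$$
z^{r+\delta}\le CH^{\delta m}\prod_{s\in t-S}\frac{R_s}{x_1}I(R_s\ge x_1)\prod_{s\notin t-S}R_s .
$$
Raise this to the power $\vartheta=(r+\delta/2)/(r+\delta)$, multiply by $H^\varsigma$, and take successive conditional expectations. By (B.2), each $s\in t-S$ contributes at most $C/x_1$, and every other $s$ at most $C$. Therefore
$$
E[H^\varsigma I(\rho\ge x\sigma_t,\ z\le V<2z)\mid Y_0]\le Cx^{-r}z^{-\delta/2}.
$$
Summing over dyadic ranges of $V$ proves both assertions. ∎

For $0\le\lambda\le1$, let $Y_t^\lambda$ be the chain with $(u_0,\omega_0)$ replaced by $(\lambda u_0,\lambda^2\omega_0)$, and let $\sigma_t^\lambda$ be its volatility. For $\lambda>0$, $\lambda Y_t$ is such a chain, while $Y^0_t$ is positively homogeneous in its starting value. Let $P_\lambda$ be the transition kernel over $L_1=L+m+m_0$ steps.

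**Lemma B.3.** *For unit vectors $y,\tilde y$, the law $P_0(y,\cdot)$ is equivalent to Lebesgue measure, and*
$$
\int\|x\|^{-1/2}P_0(y,dx)+\int\|x\|^4P_\lambda(y,dx)\le C,\qquad
\|P_\lambda(\tilde y,\cdot)-P_0(y,\cdot)\|_{TV}\le C(\lambda+\|y-\tilde y\|)^{1/16}.
$$

*Proof.* The fourth moment bound is immediate. Suppose $\|Y_1^0\|\le\epsilon$ with $\epsilon$ small. Then the first $m_0-1$ entries of $y$ are at most $\epsilon$ in modulus, and the last is at least $1/2$. If $m_0\in S$, then $\sigma_1^0\ge1/C$, and $\eta_1$ must fall in a given interval of length $C\epsilon$. If $m_0\notin S$, then $m_0\in T$, and we need $|\eta_1|\ge1/(C\epsilon)$. In both cases the probability is at most $C\epsilon$. By homogeneity and iteration, $E\|Y_s^0\|^{-1/2}\le C$ for $s\le L_1$.

Put $\rho^0=\min_{0\le s\le L}\|Y^0_s\|$. Apply Lemma B.2(i) with $L'=L_1$ and $Y_0=y/\lambda$, and let $\lambda\to0$. Fatou's lemma gives $P(\rho^0>x\sigma_t^0)\le Cx^{-1/2}$. Splitting according to whether $\rho^0\le\sqrt\epsilon$, we obtain
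$$
P(\sigma_t^0\le\epsilon)\le C\epsilon^{1/4},\qquad t_0\le t\le L_1 .\tag{B.4}
$$
In particular, each of the last $m_0$ observations a.s. has a positive conditional density. This proves the equivalence.

Now let $\epsilon=\lambda+\|y-\tilde y\|$ be small. Drive the two chains by the same innovations until time $t_0-1$. The recursion is Lipschitz in $(\lambda,Y)$ with constant $C\langle\eta\rangle$. So the states differ by at most $\sqrt\epsilon$, except with probability $C\sqrt\epsilon$.

Couple each of the next $m_0$ observations maximally. While the coupling succeeds, the distance between the states does not increase. By Assumption 2.3, total variation in the location–scale family is Lipschitz in the standardized location and the log scale. A step with $\sigma_t^0>\epsilon^{1/4}$ thus fails with probability at most $C\epsilon^{1/4}$. After $m_0$ successes the states coincide, and (B.4) completes the proof. ∎

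For Gaussian innovations and finite variance, power tails in any order were established by Klüppelberg and Pergamenchtchikov (2004). The next proof adapts the Mellin transform method used for affine recursions by Guivarc'h and Le Page (2016, Appendix A).

**Lemma B.4.** *We have $\kappa>0$, and $\{y_t\}$ is geometrically $\beta$-mixing. If $\kappa\le3$, then $x^\kappa P(Y_t/x\in\cdot)$ converges, as $x\to\infty$, to a measure $\pi_\infty$ which is equivalent to Lebesgue measure and finite away from $0$.*

*Proof.* For $-1/2<\Re z<4$, define an operator on continuous functions on the unit sphere by
$$
\mathsf Q_z\psi(y)=\int\|x\|^z\psi(x/\|x\|)P_0(y,dx).
$$
By Lemma B.3, Hölder's inequality and the Arzelà–Ascoli theorem, this is an analytic family of compact operators. For real $s$, $\mathsf Q_s$ maps nonzero nonnegative functions to strictly positive ones. By the Krein–Rutman theorem, its spectral radius $\varrho(s)$ is an algebraically simple eigenvalue with a positive eigenfunction $\psi_s$. Thus, uniformly in $l$ and the starting value,
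$$
E\|Y^0_{lL_1}\|^s\asymp\varrho(s)^l\|Y_0^0\|^s.\tag{B.5}
$$
In particular, $\log\varrho$ is convex and $\varrho(0)=1$.

For $\tau\ne0$, $\mathsf Q_{s+\mathrm i\tau}$ has no eigenvalue of modulus at least $\varrho(s)$. Indeed, evaluate the equation of such an eigenfunction $\psi$ at a maximum point of $|\psi|/\psi_s$. Equality in the triangle inequality would make $\|x\|^{\mathrm i\tau}(\psi/\psi_s)(x/\|x\|)$ a nonzero constant almost everywhere, which is impossible. So $\mathrm{Id}-\mathsf Q_z$ is invertible at $z=\mathrm i$. By the analytic Fredholm theorem, its inverse is meromorphic on the strip. In particular, the solutions of $\varrho(s)=1$ are isolated.

*Tails.* Suppose $\kappa\le3$. The law $\pi$ of $Y_t$ has a bounded positive density. Put $\chi=\pi P_1-\pi P_0=\pi-\pi P_0$. Scaling, Lemma B.3 and Hölder's inequality give, for $\|y\|\ge1$ and $0\le s<4$,
$$
\int\|x\|^s\,|P_1-P_0|(y,dx)\le C\|y\|^{s-(1-s/4)/16}.
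$$
Hence $|\chi|$ has moments of all orders in $[-1/2,\kappa+1/128)$. Define $\pi_z(\psi)=\int\|x\|^z\psi(x/\|x\|)\pi(dx)$, and define $\chi_z$ in the same way. Then
$$
\pi_z=\chi_z(\mathrm{Id}-\mathsf Q_z)^{-1}
$$
extends $\pi_z$ meromorphically from $-1/2<\Re z<\kappa$ to $-1/2<\Re z<\kappa+1/128$.

By Landau's theorem, the Mellin transform of a positive measure is singular at its abscissa of convergence. So $\kappa$ is a pole. Since $\pi_s(1)\to1$ as $s\uparrow0$, it follows that $\kappa>0$.

If the pole has order $l$, then $\Phi=\lim_{s\uparrow\kappa}(\kappa-s)^l\pi_s$ is a nonzero positive measure with $\Phi\mathsf Q_\kappa=\Phi$. Hence $\varrho(\kappa)=1$, and $\Phi$ is equivalent to surface measure. Convexity and the isolation of the roots give $\varrho<1$ on $(0,\kappa)$ and $\varrho'(\kappa)>0$. Perturbation of the simple eigenvalue then gives $l=1$. By the spectral bound above, there is no other pole on $\Re z=\kappa$.

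The Wiener–Ikehara theorem states that a nondecreasing function $A$ satisfies $A(x)/x\to c$ if $\int_1^\infty x^{-z}dA(x)$ converges for $\Re z>1$ and, after subtracting $c/(z-1)$, extends continuously to $\Re z\ge1$. Apply it to
$$
A(x)=E[\|Y_t\|^{\kappa+1}\psi(Y_t/\|Y_t\|)I(1\le\|Y_t\|\le x)],\qquad\psi\ge0,
$$
for which $c=\Phi(\psi)$. Integration by parts gives
$$
x^\kappa E[\psi(Y_t/\|Y_t\|)I(\|Y_t\|>x)]\to\Phi(\psi)/\kappa.
$$
This is the asserted convergence, with $\pi_\infty=s^{-\kappa-1}ds\otimes\Phi$ in polar coordinates.

*Mixing.* Now let $\kappa\in(0,\infty]$ be arbitrary. Choose $0<s<\kappa\wedge1$ with $\varrho(s)\ne1$. Using common innovations and starting values, $E(\|Y_k-Y_k^0\|^s\mid Y_0)\le C_k$.

If $\varrho(s)>1$, then (B.5) gives $E(\|Y_k\|^s\mid Y_0)\ge2\|Y_0\|^s-C_k$ for some $k$. Jensen's inequality and stationarity imply $E(\|Y_0\|^s-C_k)^+\ge2E(\|Y_0\|^s-C_k)^+$. This is impossible, because the expectation is finite and positive.

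Thus $\varrho(s)<1$, and $E(\|Y_k\|^s\mid Y_0)\le\|Y_0\|^s/2+C_k$ for some multiple $k$ of $m_0$. The $m_0$-step transition density is positive and continuous, so the chain is irreducible and aperiodic and compact sets are small. The drift criterion (Meyn and Tweedie, 1993, Theorem 15.0.1) gives geometric ergodicity, and hence geometric $\beta$-mixing. ∎

**Lemma B.5.** (i) *For $t\ge t_0$, $E(\|U_t\|^{1/2}\mid\mathcal F_0)\le C$. If $\gamma>4$, then $E\|U_t\|^4<\infty$.*

*If $\gamma\le4$ and $N\ne\emptyset$, the following also hold.*

(ii) *$P(|U_{tj}|>x)\sim C_jx^{-\gamma}\log^{k_j}x$ with $C_j>0$, and (2.2) holds with a nonzero measure $\nu$ homogeneous of degree $-\gamma$. Outside the DAR case, $\nu$ is absolutely continuous. In the DAR case, it is carried by the coordinate axes, and there are $C_\pm>0$ such that*
$$
\nu(\pm u_j>x)=C_\pm\frac{(\bar f/\gamma)^{k_j}}{k_j!}x^{-\gamma},\qquad
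\bar f=\frac{f(\phi_{r0}/\sqrt{\alpha_{r0}})+f(-\phi_{r0}/\sqrt{\alpha_{r0}})}{\sqrt{\alpha_{r0}}},
$$
*where $\phi_{r0}=0$ if $r>p$.*

(iii) *$nP(|U_{tj}|>\epsilon c_{nj},\ |U_{t'j'}|>\epsilon c_{nj'})\to0$ for $t\ne t'$ and $\epsilon>0$.*

(iv) *In the DAR case, $\|U_t\|/x$ is tight conditionally on $|U_{tj}|>x$, as $x\to\infty$.*

*Proof.* (i) The first bound follows from (B.1), Lemma B.2(i) with $\vartheta=3/4$, and stationarity. If $\gamma>4$, choose $\vartheta<1$ and $s$ with $\max(0,4-\vartheta r)<s<\kappa$. Then
$$
E(\|U_{t_0}\|^4\mid Y_0)\le C+C\int_1^{C\langle Y_0\rangle}x^{3-\vartheta r}dx\le C\langle Y_0\rangle^s ,
$$
which is integrable.

From now on $\gamma\le4$, so that $\kappa\le3$. Write $\sigma_t=\sigma(\mathbf z)$, where $\mathbf z=(y_{t-i})_{i\in S}$.

*Outside the DAR case.* Take $t=t_0$, and let
$$
\mathcal E_K=\{H\le K,\ \langle Y_0\rangle\le Kx,\ \sigma_t^*\ge x/K\}.
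$$
We claim that
$$
\lim_{K\to\infty}\limsup_{x\to\infty}x^\gamma P(\|U_t\|>x,\ \mathcal E_K^c)=0 .\tag{B.6}
$$
By (B.1), the event $\{\|U_t\|>x,\ 2^l\le H<2^{l+1}\}$ forces both $\rho/\sigma_t$ and $\langle Y_0\rangle$ to exceed $x/(C2^l)$. By Lemmas B.2(ii) and B.4, its probability is at most $C2^{-(\varsigma-\gamma)l}x^{-\gamma}$. Since $\varsigma>\gamma$, we may restrict to $H\le K_1$ with $K_1$ large.

On that set, the same lemmas bound the contribution of $\langle Y_0\rangle>Kx$ by $C_{K_1}K^{-\kappa}x^{-\gamma}$. The event $\sigma_t^*<x/K$ forces $\rho/\sigma_t^*\ge K/(CK_1)$, so it contributes at most $C_{K_1}K^{-\delta/2}x^{-\gamma}$. This proves (B.6).

On $\mathcal E_K$ we have $\|U_{t'}\|\le CK^3$ for $t<t'\le L'$. Since $L'$ is arbitrary, (iii) follows.

Put $\mathbf w=Y_L/x$ and $\mathbf v=(y_{t-j}/x)_{j\in N}$. Given $\mathbf w$, the density of $(\mathbf v,\mathbf z)$ is
$$
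x^{-r}p_{1/x}(\mathbf w;\mathbf v,\mathbf z/x),
$$
where $p_\lambda$ is the joint density of the next $m$ observations of $Y^\lambda$.

Let $O$ be the open set of $(\mathbf w,\mathbf v)$ for which the $m$ volatilities in this density are positive at $\lambda=0$, $\mathbf z=0$. It excludes $\mathbf w=0$. It is nonempty, because $s-\max S\notin t-S$ for $s<t$. By Lemma B.4 and the continuity of $f$, $x^\gamma$ times the law of $(\mathbf w,\mathbf v,\mathbf z)$ converges vaguely on $O\times\mathbb R^r$ to
$$
\pi_\infty(d\mathbf w)\,p_0(\mathbf w;\mathbf v,0)\,d\mathbf v\,d\mathbf z .\tag{B.7}
$$
On $\mathcal E_K\cap\{\|U_t\|>x\}$ we have $\sigma_t\le CK^2$. For large $x$, the triple then lies in a fixed compact subset of $O\times\mathbb R^r$. Thus (B.6), also applied with $\epsilon x$ in place of $x$, prevents any loss of mass.

Since $U_t/x=\mathbf v/\sigma(\mathbf z)$, we obtain $x^\gamma P(U_t/x\in\cdot)\to\nu$, where $\nu$ is the image of (B.7) under this map. It is nonzero, homogeneous and absolutely continuous. This proves (ii).

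*The DAR case.* Now $m_0=r$. Fix $j\in N$, put $k=k_j$, and take $t=j$. Then $U_{tj}=y_0/\sigma(\mathbf z)$, where $\mathbf z$ consists of $y_{k+1},\dots,y_{k+r}$. Write
$$
Y_0=x\mathbf w,\qquad y_i=\varepsilon_i(x^{\beta_i}-1),\quad \varepsilon_i=\pm1,\quad\beta_i\ge0\quad(1\le i\le k).
$$
The event $|U_{tj}|>x$ is $\{\sigma(\mathbf z)<|w_1|\}$. For $\bar\beta>\gamma/\kappa$, the event $\max_i\beta_i>\bar\beta$ has probability $o(x^{-\gamma})$ and may be discarded.

Given $\mathcal F_0$, the density of $(\varepsilon,\beta,\mathbf z)$ is $x^{-r}(\log x)^kq_x$, where
$$
q_x=\prod_{s=1}^r\frac x{\sigma_s}\ \prod_{i=1}^k\frac{\langle y_i\rangle}{\sigma_{r+i}}\ \prod_{s=1}^{k+r}f(\eta_s)\le C|w_1|^{-r}.
$$
The bound uses $\sigma_s\ge|y_0|/C$ for $1\le s\le r$, and $\sigma_{r+i}\ge\langle y_i\rangle/C$. The set $\{\mathbf z:\sigma(\mathbf z)<|w_1|\}$ has volume at most $C|w_1|^r$, so
$$
P(|U_{tj}|>x,\ \max_i\beta_i\le\bar\beta\mid\mathcal F_0)\le Cx^{-r}\log^kx .\tag{B.8}
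$$

Fix $\mathbf z$ and distinct positive $\beta_i\ne1$. Let $x\to\infty$, with $\mathbf w$ converging to a point at which $w_1\ne0$. There are three possibilities.

- If $\beta_1>1$, then $|\eta_1|\to\infty$, so $q_x\to0$.
- If $\beta_{i+1}>\beta_i$ for some $i$, then $\langle y_i\rangle/\sigma_{r+i}\to0$ when $r\ge2$, and $|\eta_{i+1}|\to\infty$ when $r=1$. Again $q_x\to0$.
- If $1>\beta_1>\dots>\beta_k$, then $\sigma_{r+i}\sim\sqrt{\alpha_{r0}}|y_i|$ and $\eta_{r+i}\to-\varepsilon_i\phi_{r0}/\sqrt{\alpha_{r0}}$.

In the third case, which includes $k=0$,
$$
q_x\to p^*(\mathbf w)\prod_{i=1}^k\frac{f(-\varepsilon_i\phi_{r0}/\sqrt{\alpha_{r0}})}{\sqrt{\alpha_{r0}}},
$$
where $p^*(\mathbf w)>0$ is the $r$-step transition density of $Y^0$ from $\mathbf w$ to $0$.

Dominated convergence and Lemma B.4 now show that the conditional law of $(\mathbf w,\varepsilon,\beta,\mathbf z)$, given $|U_{tj}|>x$, converges weakly. In the limit, $\beta$ is uniform on $\{1>\beta_1>\dots>\beta_k>0\}$. They also give
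$$
P(\pm U_{tj}>x)\sim C_\pm\frac{(\bar f\log x)^k}{k!}x^{-\gamma},\qquad
C_\pm=\iint I\{\pm w_1>\sigma(\mathbf z)\}\,p^*(\mathbf w)\,d\mathbf z\,\pi_\infty(d\mathbf w).
$$
Conditionally on $|U_{tj}|>x$, we therefore have, for each fixed $s$,
$$
y_s=O_p(x)\quad(s\le0),\qquad y_s=o_p(x/\log^mx)\quad(s\ge1).\tag{B.9}
$$
The first statement follows from (B.8) and Lemma B.4. The second holds because the limiting $\beta_i$ are less than one and $Y_{k+r}$ is tight. This proves (iv).

Finally, take distinct pairs $(t,j)$ and $(t',j')$. Order them so that either $t-j<t'-j'$, or $t-j=t'-j'$ and $j<j'$. By (B.9), $U_{t'j'}=o_p(c_{nj'})$ conditionally on $|U_{tj}|>\epsilon c_{nj}$. For $t\ne t'$ this gives (iii). For $t=t'$ it shows that the limit in (2.2) is carried by the axes. The marginal tails then give (ii), since $\log c_{nj}\sim\gamma^{-1}\log n$. ∎

**Lemma B.6.** *For every $\epsilon>0$, the following statements hold.*

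(i) *$nP(\|\xi_{nt,G}\|>\epsilon)\to0$, and $nP(\xi_{nt}\in\cdot)\to\nu\circ\Psi^{-1}$ on $\mathbb R^d\setminus\{0\}$.*

(ii) *With $\Gamma$ padded by zeros,*
$$
nE[\xi_{nt}\xi_{nt}'I(\|\xi_{nt}\|\le\epsilon)]\to\Gamma+\int_{\|\Psi\|\le\epsilon}\Psi\Psi'\,d\nu .
$$
*The limit is finite, and its $\phi\phi$ and $\alpha\alpha$ blocks are positive definite. The entry of $\Gamma$ is $EX_{ti}X_{ti'}$ for two regular coordinates, and zero for a regular and a critical one. For two critical coordinates of lags $j,j'$, it is*
$$
\frac1{k_j+1}\int_{\|\mathbf u\|>1}(u_ju_{j'})^e\|\mathbf u\|^{-\gamma}\nu(d\mathbf u).
$$

(iii) *$E\zeta_{nt}=O(n^{-1})$. Also, $E\zeta_{n0}\zeta_{ns}=o(n^{-1})$ for each $s\ge1$, and $E(\zeta_{ns}\mid\mathcal F_0)\le Cn^{-1/8}$ for $s\ge t_0$.*

*Proof.* By Lemma B.5, regular regressors are square integrable, and critical ones satisfy $nP(|\xi_{nt,i}|>\epsilon)=O(1/\log n)$. Together with (2.2), this gives (i).

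For (ii), Karamata's theorem gives
$$
\lim_{\epsilon'\downarrow0}\limsup_nnE[\|\xi_{nt,P}\|^2I(\|\xi_{nt,P}\|\le\epsilon')]=0 .
$$
With (i) and the Cauchy–Schwarz inequality, this settles every entry involving a Poisson coordinate. For the other entries, (i) allows any truncation which bounds the two factors and removes probability $O(1/n)$.

Two regular coordinates are handled by dominated convergence. For a regular $i$ and a critical $i'$, split at $|X_{ti}|=K$. This bounds the entry by
$$
K\sqrt n\,E|X_{ti'}|/d_{ni'}+C\{EX_{ti}^2I(|X_{ti}|>K)\}^{1/2},
$$
which vanishes as $n\to\infty$ and then $K\to\infty$.

For two critical coordinates, integrating the tails in Lemma B.5 up to $d_{ni}^{1/e}$ gives the stated value, except when $j<j'$ in the DAR case. There we must show that the limit is zero. The part where $|U_{tj'}|\le K|U_{tj}|$ is $O(K^ed_{ni}/d_{ni'})=o(1)$. The remainder is small for large $K$, by the Cauchy–Schwarz inequality and Lemma B.5(iv).

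Positive definiteness follows from the joint density of the lags and the form of $\nu$.

The first bound in (iii) follows from (i) and (ii). For the second, use (i), Lemma B.5(iii) and
$$
E\zeta_{n0}\zeta_{ns}\le2\epsilon^2E\zeta_{n0}+P(\|\xi_{n0}\|>\epsilon,\ \|\xi_{ns}\|>\epsilon).
$$
The last follows from Lemma B.5(i), since $\zeta_{ns}\le\|\xi_{ns}\|^{1/4}\le Cn^{-1/8}\langle U_s\rangle^{1/2}$. ∎

**Lemma B.7.** *Let $\psi(\xi,\eta)$ be a real function, defined for $\xi$ in a closed set containing the values at which it is evaluated below.*

(i) *If $|E_\eta\psi|+E_\eta\psi^2\le1\wedge\|\xi\|^2$, then $\mathrm{var}\{\sum_{t=1}^n\psi(\xi_{kt},\eta_t)\}\le Cn/k$ for $n\ge1$ and $k\ge3$, with $C$ independent of $\psi$.*

(ii) *Suppose that $\psi$ is continuous and that, as $\xi\to0$,*
$$
E_\eta(1\wedge\psi^2)+|E_\eta\psi I(|\psi|\le1)|=O(\|\xi\|^2),\qquad P_\eta(|\psi|>\epsilon)=o(\|\xi\|^2)\quad\text{for all }\epsilon>0,
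$$
$$
\varphi(\xi):=E_\eta\exp(\mathrm i\psi)-1=\xi'\mathcal A\xi+o(\|\xi\|^2)
$$
*for a complex matrix $\mathcal A$. Then*
$$
E\exp\Big\{\mathrm i\sum_{t=1}^n\psi(\xi_{nt},\eta_t)\Big\}\to\exp\Big\{\mathrm{tr}(\mathcal A_{GG}\Gamma)+\int\varphi(\Psi(\mathbf u))\nu(d\mathbf u)\Big\}.
$$

*Proof.* (i) The martingale part of the sum has variance at most $nE\zeta_{k0}\le Cn/k$. By Lemma B.6(iii), the lag-$s$ covariance of the conditional means is $O(k^{-1})$ for $s<t_0$, and $O(k^{-9/8})$ for $t_0\le s\le\log^2k$. By geometric mixing, the remaining covariances sum to $O(k^{-1})$.

(ii) We use a recursion for characteristic functions, in the spirit of Tikhomirov (1980). Put $\psi_t=\psi(\xi_{nt},\eta_t)$, $M_t=\sum_{1\le s\le t}\psi_s$ and $\Upsilon_t=E\exp(\mathrm iM_t)$, with $M_t=0$ for $t\le0$. Then
$$
\Upsilon_t-\Upsilon_{t-1}=E[\exp(\mathrm iM_{t-1})\varphi(\xi_{nt})],\qquad|\varphi(\xi_{nt})|\le C\zeta_{nt}.
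$$
Truncating the summands at one and centring them conditionally gives
$$
P(|M_t-M_s|>\epsilon)\le C_\epsilon(t-s)/n .\tag{B.10}
$$
Let $l=\lceil\log^2n\rceil$. By Lemma B.6(iii) and (B.10),
$$
E\big[|\exp(\mathrm iM_{t-1})-\exp(\mathrm iM_{t-l})|\zeta_{nt}\big]\le\frac{C\epsilon}n+\frac{C_\epsilon l}{n^{9/8}}+2\sum_{t-t_0<s<t}E[I(|\psi_s|>\epsilon)\zeta_{nt}].
$$
Each term of the last sum is at most
$$
(\epsilon')^{-2}E\zeta_{ns}\zeta_{nt}+P(|\psi_s|>\epsilon,\ \|\xi_{ns}\|\le\epsilon'),\qquad0<\epsilon'<1.
$$
Letting $n\to\infty$ and then $\epsilon'\to0$ shows that it is $o(1/n)$. Since $\epsilon$ is arbitrary, $M_{t-1}$ can be replaced by $M_{t-l}$ in the recursion, with error $o(1/n)$.

Geometric mixing factorizes the resulting expectation with error $o(1/n)$. Also $\Upsilon_{t-l}-\Upsilon_{t-1}\to0$ by (B.10). Thus, uniformly in $t\le n$,
$$
\Upsilon_t=\Upsilon_{t-1}\{1+E\varphi(\xi_{n0})\}+o(1/n).
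$$
The factor in braces has modulus at most one, so $\Upsilon_n=\{1+E\varphi(\xi_{n0})\}^n+o(1)$. Finally, split $nE\varphi(\xi_{n0})$ at $\|\xi_{n0}\|=\epsilon$, apply Lemma B.6(i)–(ii), and let $\epsilon\to0$. ∎
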